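# Optimal step size conditions for linear prediction-correction methods for monotone variational inequalities with linear equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ma, Li, Wang, Li and Pan proved that a prediction-correction method for monotone variational inequalities with constraints $Ax=b$ converges when $rs>\frac14\|A\|^2$. Here $1/r$ and $1/s$ are the step sizes of the prediction, and the relaxation factor $\gamma$ lies in $(0,2)$. Their iteration uses two products with each of $A$ and $A^T$. We keep their prediction and construct a correction that uses $d$ such pairs of products, for any $d\ge1$. If a primal-dual solution exists and a bound $L\ge\|A\|$ is known, the method converges under the condition $rs>\gamma^2L^2/(4d^2)$. We prove that this condition is necessary for all stationary linear corrections with finite memory that have the same relaxation factor and cost. Without memory, the exact condition is $rs>\gamma L^2/(2d^2)$. For $\gamma=1$, the constant $1/4$ thus becomes $1/16$ with the same number of products. Pointwise and ergodic rates are also established.

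**Keywords:** variational inequalities; linear constraints; prediction-correction methods; step size condition; Markov inequality

**Mathematics Subject Classification:** 65K10, 65K15, 47H05

## 1. Introduction

Given a continuous monotone mapping $f:\Re^n\to\Re^n$, a nonempty closed convex set $\mathcal X\subset\Re^n$, a matrix $A\in\Re^{m\times n}$ and a vector $b\in\Re^m$, we study the variational inequality (VI)

$$x^*\in\mathcal D,\qquad \langle x-x^*,f(x^*)\rangle\ge0\quad\forall x\in\mathcal D:=\{x\in\mathcal X\mid Ax=b\}.\tag{1.1}$$

This model covers traffic and market equilibria, as well as the optimality conditions of linearly constrained convex programs [1]. The augmented Lagrangian method (ALM) [2] applies to it, but the ALM subproblems couple $f$ with $A$. Methods that need only a resolvent of $f$ and products with $A$ and $A^T$ avoid this coupling. In exchange, their primal and dual step sizes $1/r$ and $1/s$ usually have to satisfy a condition $rs>c\|A\|^2$. Two lines of work have sought to reduce $c$.

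The first refines the method of Chambolle and Pock [3], for which $c=1$ originally. For convex programs, $c=3/4$ was obtained in [4,5]. Banert, Upadhyaya and Giselsson [6] reach constants arbitrarily close to $1/2$ by reducing the extrapolation parameter; see [7] for still smaller extrapolation. For monotone inclusions, Chang, Yang, Bai and Cao [8] relax the primal and dual variables separately. With both relaxation factors equal to $\gamma$, their constant is $(2-\gamma)^{-2}$. The balanced ALM [9] needs no step size condition, but it solves a linear system in every iteration.

The second line follows a simple prediction by a correction [10,11]. The work closest to ours is that of Ma, Li, Wang, Li and Pan [12]. Their method, called PCM, converges for $\gamma\in(0,2)$ and

$$rs>\tfrac14\|A\|^2\tag{1.2}$$

[12, Theorem 2]. It can be run with two products with $A$ and two with $A^T$ per iteration.

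The sharpness results in [5,6,8] each concern one particular iteration. We ask instead for the best constant over all stationary linear corrections of the PCM prediction. The relaxation factor $\gamma$ and the number $d$ of pairs of products per iteration must be fixed for this question to make sense, because damping and extra work both reduce $c$. Let $L\ge\|A\|$ be known. We prove that a correction converging on all problems with a primal-dual solution exists if and only if

$$\gamma<2\qquad\text{and}\qquad rs>\frac{\gamma^2}{4d^2}L^2.\tag{1.3}$$

One extra stored vector suffices, and no finite amount of memory does better. If the correction may use only the current iterate and its predictor, the exact condition is

$$\gamma<2\qquad\text{and}\qquad rs>\frac{\gamma}{2d^2}L^2.\tag{1.4}$$

The class of corrections is specified in Definition 1, and the full statement is Theorem 4. For $d=2$ and $L=\|A\|$, both conditions are strictly weaker than (1.2) for every $\gamma\in(0,2)$. The gain is a factor $4/\gamma^2$ in (1.3) and $2/\gamma$ in (1.4), so PCM is optimal for its cost only in the limit $\gamma\to2$.

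**Table 1.** The constant $c$ for $\gamma=1$.

| $d$ | Earlier work | Exact, without memory | Exact, with memory |
|---|---|---|---|
| 1 | $1/2$ for convex programs [6] | $1/2$ | $1/4$ |
| 2 | $1/4$ [12] | $1/8$ | $1/16$ |
| 3 | | $1/18$ | $1/36$ |

Several of our tools are borrowed. Chebyshev preconditioning of linear constraints, with its gain of order $d^2$, is known from smooth strongly convex optimization [13,14]. Separate relaxation of the two variables appears in [8]. Our memory term is a proximal term in a multiplier variable, in the spirit of [15], and the convergence proof follows He's contraction framework [16]. The necessity of (1.3) is an analogue of the Courant–Friedrichs–Lewy condition [17] and of the stability barriers of Jeltsch and Nevanlinna [18] for explicit time stepping. Our contribution is the pair of exact conditions (1.3) and (1.4), together with a method that attains both.

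Section 2 collects the assumptions and some facts on polynomials. Section 3 states the method, and Section 4 proves its convergence. Section 5 shows that the conditions are optimal, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Equivalent inclusion

Let $T=f+\mathcal N_{\mathcal X}$, where $\mathcal N_{\mathcal X}$ is the normal cone mapping. This operator is maximal monotone [19]. As in [12], we introduce a multiplier for $Ax=b$ and seek $u^*=(x^*,\lambda^*)$ such that

$$A^T\lambda^*\in T(x^*),\qquad Ax^*=b.\tag{2.1}$$

The solution set of (2.1) is denoted by $\Omega^*$.

### 2.2. Assumptions

**(A1)** $T:\Re^n\rightrightarrows\Re^n$ is maximal monotone.

**(A2)** $\Omega^*\ne\emptyset$.

**(A3)** A number $L>0$ with $\|A\|\le L$ is given.

Under (A1), the graph of $T$ is closed, and the resolvent $(I+\frac1rT)^{-1}$ is single-valued and defined everywhere [19]. The assumption also covers set-valued examples such as $T=\partial\|\cdot\|_1$.

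For a positive semidefinite matrix $H$ we write $\|w\|_H^2=\langle w,Hw\rangle$.

### 2.3. Properties of polynomials

We use the classical inequalities of Markov and Bernstein in the following forms; see [20].

**Lemma 1.** *Let $\varphi$ be a real polynomial of degree at most $\ell$.*

*(a) If $0\le\varphi\le K$ on $[0,t_0]$, then $|\varphi'(0)|\le \ell^2K/t_0$.*

*(b) If $|\varphi|\le K$ on $[-L,L]$, then $|\varphi(L\sin\vartheta)|\le Ke^{\ell|\operatorname{Im}\vartheta|}$ for all $\vartheta\in\mathbb C$.*

The extremal polynomial in (a) has zeros in $(0,t_0]$ when $\ell\ge2$, which makes it unsuitable as a preconditioner. The next lemma gives a positive substitute with almost the same slope.

**Lemma 2.** *Let $d\ge1$ and $\eta\in(0,1)$. There is a polynomial $p$ of degree at most $d-1$ such that $p(0)=1$ and*

$$p(t)\ge\frac{1-\eta}{3+d^2t},\qquad \eta d^2\,t\,p(t)\le1-(1-\eta)^2\qquad\forall t\in[0,1].\tag{2.2}$$

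*Proof.* Let $Q_d$ be the polynomial of degree $d$ with $Q_d(\sin^2\vartheta)=\sin^2(d\vartheta)$. Then $Q_d(0)=0$, $Q_d'(0)=d^2$, and $0\le Q_d\le1$ on $[0,1]$. Put

$$a=\tan^2\frac{\pi}{2d+2},\qquad R_d(t)=1-\frac{a}{t+a}\,Q_{d+1}\Big(\frac{t+a}{1+a}\Big).$$

Since $Q_{d+1}(0)=0$, the function $R_d$ is a polynomial of degree $d$. At the point $\frac a{1+a}=\sin^2\frac{\pi}{2d+2}$, the polynomial $Q_{d+1}$ has value $1$ and derivative $0$. Hence

$$R_d(0)=0,\qquad R_d'(0)=\frac1a,\qquad \frac t{t+a}\le R_d(t)\le1\quad\text{on }[0,1].$$

Lemma 1(a) gives $ad^2\ge1$. The bounds $\sin\vartheta\le\vartheta$ and $\cos\vartheta\ge1-2\vartheta/\pi$ on $[0,\pi/2]$ give $ad^2\le\pi^2/4<3$. Define

$$p(t)=\frac1{d^2t}\Big[\Big(1-\frac{1-\eta}{ad^2}\Big)Q_d(t)+(1-\eta)R_d(t)\Big].\tag{2.3}$$

The bracket vanishes at $0$ with derivative $d^2$, so $p$ is a polynomial with $p(0)=1$. The coefficient of $Q_d$ lies in $(0,1)$. Therefore, on $[0,1]$, the bracket lies between $(1-\eta)t/(t+a)$ and $2-\eta$. This proves (2.2). □

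## 3. The prediction-correction method

The prediction below is that of [12]. Only the correction is changed.

---

**Algorithm 1:** A prediction-correction method with $d$ pairs of matrix-vector products.

**Step 0: Initialization step.** Choose an integer $d\ge1$ and parameters $r,s>0$, $\gamma\in(0,2)$, $\theta>\frac12$ and $\omega\in(\frac\gamma2,1]$ such that

$$\eta:=\frac{\theta\omega\gamma L^2}{d^2rs}<1.\tag{3.1}$$

With $p$ from (2.3), let $B=\frac\gamma s\,p(AA^T/L^2)$. Take any $u^0=(x^0,\lambda^0)$ and a tolerance $\epsilon>0$. Set $h^0=0\in\Re^n$ and $k=0$.

**Step 1: Prediction step.** Define $\tilde u^k=(\tilde x^k,\tilde\lambda^k)$ by

$$\tilde x^k=\Big(I+\frac1rT\Big)^{-1}\Big(x^k+\frac1rA^T\lambda^k\Big),\qquad \tilde\lambda^k=\lambda^k-\frac1s(A\tilde x^k-b).\tag{3.2}$$

**Step 2: Correction step.** With $\delta^k=x^k-\tilde x^k$, compute

$$\lambda^{k+1}=\lambda^k-B\big(A[x^k-h^k-(\omega+\theta\gamma)\delta^k]-b\big),\tag{3.3a}$$

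$$h^{k+1}=(1-\omega)\Big[\delta^k+\frac1rA^T(\lambda^k-\lambda^{k+1})\Big],\tag{3.3b}$$

$$x^{k+1}=x^k-\gamma\delta^k+h^{k+1}-h^k.\tag{3.3c}$$

**Step 3: Stopping test.** Stop if $\|u^{k+1}-u^k\|+\|h^{k+1}-h^k\|\le\epsilon$. Otherwise increase $k$ by one and return to Step 1.

---

**Remark 1.** Under (1.3), condition (3.1) holds for $\theta$ close to $1/2$ and $\omega$ close to $\gamma/2$. Under (1.4), it holds for $\theta$ close to $1/2$ and $\omega=1$. In the latter case $h^k\equiv0$, so the correction has no memory.

**Remark 2.** The matrix $B$ is never formed. Applying it to a vector takes $d-1$ products with each of $A$ and $A^T$. Step (3.3a) needs one further product with $A$. The product $A^T\lambda^{k+1}$ is computed once and kept for the next iteration, and $\tilde\lambda^k$ need not be computed. An iteration therefore costs one resolvent and $d$ pairs of products. Formula (2.3) gives

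$$p(t)=1\quad(d=1),\qquad p(t)=1-\frac{13+3\eta}{16}\,t\quad(d=2).$$

**Remark 3.** The correction of PCM is

$$u^{k+1}=u^k-\gamma\begin{pmatrix}I&\frac1{2r}A^T\\-\frac1{2s}A&I-\frac1{2rs}AA^T\end{pmatrix}(u^k-\tilde u^k).\tag{3.4}$$

A sharper analysis of (3.4) could not weaken (1.2). Indeed, take $n=m=1$, $T=0$, $b=0$ and $A^2=4rs$. The matrix in (3.4) is then singular, so PCM has nonzero fixed points, whereas $\Omega^*=\{0\}$.

## 4. Convergence properties

Throughout this section, (A1)–(A3) hold and the parameters are as in Step 0. We study the infinite sequence generated without the stopping test. Define

$$y^k=x^k-h^k,\qquad \mu^k=\lambda^k+\theta B(Ay^k-b),\qquad g^k=r\delta^k+A^T\lambda^k,\qquad g^{-1}=A^T\lambda^0.$$

By (3.2), we have $g^k\in T(\tilde x^k)$. We shall compare

$$w^k=(y^k,\mu^k,g^{k-1})\qquad\text{with}\qquad w(u)=(x,\lambda,A^T\lambda),\quad u=(x,\lambda).$$

We need the matrices

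$$N=I-\frac{\theta\omega}rA^TBA,\qquad S=sI+\frac1rAA^T,$$

$$H=\operatorname{diag}\Big(\frac r\gamma N,\ B^{-1},\ \frac{1-\omega}rI\Big),\qquad \Theta=\operatorname{diag}\Big(\frac\omega\gamma I,\ \theta I,\ I\Big),\qquad G=(2\Theta-I)H.$$

The first lemma shows that $H$ is well defined and positive definite, except that its last block vanishes when $\omega=1$.

**Lemma 3.** *We have $B\succ0$ and*

$$(1-\eta)^2I\preceq N\preceq I,\qquad G\succeq c_0H,\qquad B^{-1}\preceq c_1S,$$

*where $c_0=\min\{2\omega/\gamma-1,\ 2\theta-1,\ 1\}>0$ and $c_1=\max\{3/\gamma,\ \theta\omega/\eta\}/(1-\eta)$.*

*Proof.* By (3.1), the eigenvalues of $N$ are $1-\eta d^2tp(t)$, where $t\in[0,1]$ runs over the eigenvalues of $A^TA/L^2$. Thus (2.2) gives the bounds on $N$. It also gives $B\succ0$ and

$$B^{-1}\preceq\frac{s}{\gamma(1-\eta)}\Big(3I+\frac{d^2}{L^2}AA^T\Big)=\frac1{1-\eta}\Big(\frac3\gamma\,sI+\frac{\theta\omega}{\eta r}AA^T\Big)\preceq c_1S.$$

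The bound on $G$ holds block by block. □

Next we express one iteration in the new variables.

**Lemma 4.** *Write $\hat w^k:=w^k-\Theta(w^k-w^{k+1})=(\hat y^k,\hat\mu^k,g^k)$. Then*

$$H(w^k-w^{k+1})=\begin{pmatrix}g^k-A^T\hat\mu^k\\A\hat y^k-b\\\tilde x^k-\hat y^k\end{pmatrix}.\tag{4.1}$$

*Proof.* By (3.3c), $y^k-y^{k+1}=\gamma\delta^k$, and so $\hat y^k=y^k-\omega\delta^k$. By (3.3a),

$$\mu^k-\mu^{k+1}=B\big(A[\hat y^k-\theta\gamma\delta^k]-b\big)+\theta\gamma BA\delta^k=B(A\hat y^k-b).$$

This is the second row of (4.1). It implies

$$\hat\mu^k=\mu^k-\theta B(A\hat y^k-b)=\lambda^k+\theta\omega BA\delta^k.\tag{4.2}$$

Hence $g^k-A^T\hat\mu^k=rN\delta^k=\frac r\gamma N(y^k-y^{k+1})$, which is the first row.

Finally, (3.3b) and the choice of $g^{-1}$ give $h^k=\frac{1-\omega}r(g^{k-1}-A^T\lambda^k)$ for all $k\ge0$. Therefore

$$\tilde x^k-\hat y^k=h^k-(1-\omega)\delta^k=\frac{1-\omega}r(g^{k-1}-g^k),$$

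which is the third row. □

For $\bar u=(\bar x,\bar\lambda)$, $u=(x,\lambda)$ and $g\in T(x)$, let

$$\Gamma(\bar u;u,g)=\langle\bar x-x,\ g-A^T\lambda\rangle+\langle\bar\lambda-\lambda,\ Ax-b\rangle.$$

For problem (1.1) with $g=f(x)$, this is the usual primal-dual gap of $\bar u$ against the test point $u$.

**Lemma 5.** *Let $\hat u^k=(\tilde x^k,\hat\mu^k)$. For all $k\ge0$, all $u=(x,\lambda)$ and all $g\in T(x)$,*

$$2\Gamma(\hat u^k;u,g)\le\|w^k-w(u)\|_H^2-\|w^{k+1}-w(u)\|_H^2-\|w^k-w^{k+1}\|_G^2.\tag{4.3}$$

*Moreover,*

$$\|w^{k+1}-w^{k+2}\|_H\le\|w^k-w^{k+1}\|_H.\tag{4.4}$$

*Proof.* Since $\Theta H$ is symmetric, any vectors $e,e^+$ satisfy

$$2\langle e-\Theta(e-e^+),\ H(e-e^+)\rangle=\|e\|_H^2-\|e^+\|_H^2-\|e-e^+\|_G^2.\tag{4.5}$$

Take $e=w^k-w(u)$ and $e^+=w^{k+1}-w(u)$. By (4.1), the inner product on the left equals

$$\begin{aligned}&\langle\hat y^k-x,g^k-A^T\hat\mu^k\rangle+\langle\hat\mu^k-\lambda,A\hat y^k-b\rangle+\langle g^k-A^T\lambda,\tilde x^k-\hat y^k\rangle\\&\qquad=\langle\tilde x^k-x,g^k-A^T\lambda\rangle+\langle\hat\mu^k-\lambda,Ax-b\rangle.\end{aligned}$$

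This is at least $\Gamma(\hat u^k;u,g)$, because $\langle\tilde x^k-x,g^k-g\rangle\ge0$. Thus (4.3) holds.

Now take $e=w^k-w^{k+1}$ and $e^+=w^{k+1}-w^{k+2}$, so that $e-\Theta(e-e^+)=\hat w^k-\hat w^{k+1}$. Use (4.1) at the indices $k$ and $k+1$. All terms containing $\hat y$ or $\hat\mu$ cancel, and the inner product in (4.5) reduces to $\langle g^k-g^{k+1},\tilde x^k-\tilde x^{k+1}\rangle\ge0$. This proves (4.4). □

The contraction property follows at once.

**Theorem 1.** *Under (A1)–(A3) and the conditions of Step 0, every $u^*\in\Omega^*$ satisfies*

$$\|w^{k+1}-w(u^*)\|_H^2\le\|w^k-w(u^*)\|_H^2-c_0\|w^k-w^{k+1}\|_H^2.\tag{4.6}$$

*Proof.* In (4.3), take $u=u^*$ and $g=A^T\lambda^*$. The left side vanishes, and $G\succeq c_0H$. □

We can now prove global convergence.

**Theorem 2.** *Under (A1)–(A3) and the conditions of Step 0, the sequences $\{u^k\}$ and $\{\tilde u^k\}$ converge to the same point of $\Omega^*$. Admissible $\theta$ and $\omega$ exist whenever $\gamma\in(0,2)$ and $rs>\gamma^2L^2/(4d^2)$. If moreover $rs>\gamma L^2/(2d^2)$, one may take $\omega=1$.*

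*Proof.* The statements about the parameters are Remark 1. By (4.6) and Lemma 3, the sequence $\{(y^k,\mu^k)\}$ is bounded, $\delta^k=(y^k-y^{k+1})/\gamma\to0$, and $H(w^k-w^{k+1})\to0$.

Since $\hat y^k=y^k-\omega\delta^k$, the last two rows of (4.1) give $Ay^k-b\to0$ and $\tilde x^k-y^k\to0$. Consequently,

$$x^k-y^k\to0,\qquad\lambda^k-\mu^k\to0,\qquad g^k-A^T\mu^k\to0,\qquad u^k-\tilde u^k\to0.\tag{4.7}$$

Choose a subsequence with $(y^{k_j},\mu^{k_j})\to u^\infty=(x^\infty,\lambda^\infty)$. Then $Ax^\infty=b$ and $(\tilde x^{k_j},g^{k_j})\to(x^\infty,A^T\lambda^\infty)$. The graph of $T$ is closed, so $u^\infty\in\Omega^*$.

The successive differences of $y^k$ and $\mu^k$ tend to zero, so $w^{k_j+1}\to w(u^\infty)$. By (4.6), the sequence $\|w^k-w(u^\infty)\|_H$ is nonincreasing, and hence it tends to zero. Thus $(y^k,\mu^k)\to u^\infty$, and (4.7) completes the proof. □

The same inequalities yield rates. The use of (4.4) to obtain a pointwise rate follows [21].

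**Theorem 3.** *Assume (A1)–(A3) and the conditions of Step 0.*

*(a) There is a constant $c_2$, depending only on $\gamma,\theta,\omega,\eta$, such that for all $u^*\in\Omega^*$ and $k\ge0$,*

$$\frac1r\|g^k-A^T\lambda^k\|^2+\|A\tilde x^k-b\|_{S^{-1}}^2\le\frac{c_2}{k+1}\Big(r\|x^0-x^*\|^2+\|\lambda^0-\lambda^*\|_S^2\Big).\tag{4.8}$$

*(b) Let $\bar u_K=\frac1K\sum_{k=0}^{K-1}\hat u^k$. There is a constant $c_3$, depending only on $r,s,\gamma,\theta,\omega,d,L$, such that for all $K\ge1$, all $u$ and all $g\in T(x)$,*

$$\Gamma(\bar u_K;u,g)\le\frac1{2\gamma K}\Big[\sqrt{r\|x-x^0\|^2+s\|\lambda-\lambda^0\|^2}+c_3\big(\|A^T(\lambda-\lambda^0)\|+\|Ax^0-b\|\big)\Big]^2.\tag{4.9}$$

*Proof.* (a) Put $\varepsilon_k=\|w^k-w^{k+1}\|_H^2$. By (4.4) and (4.6),

$$\varepsilon_k\le\frac{\|w^0-w(u^*)\|_H^2}{c_0(k+1)}.$$

By Lemma 3,

$$\frac1r\|g^k-A^T\lambda^k\|^2=r\|\delta^k\|^2\le\frac{\varepsilon_k}{\gamma(1-\eta)^2}.$$

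From $S^{-1}\preceq c_1B$, $A^TS^{-1}A\preceq rI$ and (4.1), we get

$$\|A\tilde x^k-b\|_{S^{-1}}^2\le2c_1\|A\hat y^k-b\|_B^2+2r\|\tilde x^k-\hat y^k\|^2\le(2c_1+2)\varepsilon_k.$$

Finally, $\mu^0-\lambda^*=\lambda^0-\lambda^*+\theta BA(x^0-x^*)$, and $N\succeq0$ means $A^TBA\preceq\frac r{\theta\omega}I$. Therefore

$$\|w^0-w(u^*)\|_H^2\le\Big(\frac1\gamma+\frac{2\theta}\omega\Big)r\|x^0-x^*\|^2+(2c_1+1)\|\lambda^0-\lambda^*\|_S^2.$$

These four estimates give (4.8).

(b) The function $\Gamma$ is affine in its first argument. Summing (4.3) therefore gives $\Gamma(\bar u_K;u,g)\le\|w^0-w(u)\|_H^2/(2K)$. Write $w^0-w(u)=e'+e''$ with

$$e'=\big(x^0-x,\ \lambda^0-\lambda,\ A^T(\lambda^0-\lambda)\big),\qquad e''=\big(0,\ \theta B(Ax^0-b),\ 0\big).$$

Since $p(0)=1$ and $p>0$ on $[0,1]$, there is $c'\ge0$ with $1/p(t)\le1+c't$ on $[0,1]$. Hence

$$\gamma\|e'\|_H^2\le r\|x^0-x\|^2+s\|\lambda^0-\lambda\|^2+\Big(\frac{c's}{L^2}+\frac\gamma r\Big)\|A^T(\lambda^0-\lambda)\|^2.$$

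Also $\|e''\|_H^2\le\frac{\theta^2\gamma}s(\max_{[0,1]}p)\|Ax^0-b\|^2$. The triangle inequality yields (4.9). □

**Remark 4.** Let $r,s>0$ be arbitrary. Take $\theta=\omega=1$, a positive integer $d\ge\|A\|\sqrt{2\gamma/(rs)}$, and $L=d\sqrt{rs/(2\gamma)}$. Then $\eta=1/2$, so $c_2$ depends on $\gamma$ alone. The matrix $S$ in (4.8) is the one inverted by the balanced ALM [9], but Algorithm 1 solves no linear system. On the other hand, our bound for $c_2$ grows without limit as the parameters approach the boundary of the admissible region.

## 5. Optimality of the step size conditions

### 5.1. Linear corrections

Consider block matrices acting between finite products of the primal space $\Re^n$ and the dual space $\Re^m$. Call such a matrix *polynomial* if each block has the form

$$\varphi(A^TA),\qquad\varphi(A^TA)A^T,\qquad A\varphi(A^TA)\qquad\text{or}\qquad\varphi(AA^T),$$

according to its domain and range. The real polynomials $\varphi$ may differ from block to block. They may depend on $r,s,\gamma,d,L$, but not on the problem.

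**Definition 1.** A *linear correction* of the prediction (3.2) is a recursion

$$u^{k+1}=u^k-M(u^k-\tilde u^k)-Ch^k,\qquad h^{k+1}=Eh^k+D(u^k-\tilde u^k),\qquad h^0=0,\tag{5.1}$$

where $h^k$ is a finite list of primal and dual vectors, and $M,C,D,E$ are polynomial block matrices.

- It is *memoryless* if $h^k$ is absent.
- It has *relaxation factor* $\gamma$ if, for $A=0$, the spectral radius of $E$ is less than one and $M+C(I-E)^{-1}D=\gamma I$.
- It has *cost at most $d$* if, after an initialization, it can be executed by repeating one fixed program on finitely many stored vectors that include $u^k$. Each pass performs one iteration. It uses the resolvent, linear combinations with fixed coefficients (which may involve $b$), and at most $d$ products with each of $A$ and $A^T$.
- It is *$L$-convergent* if $\{u^k\}$ converges to a point of $\Omega^*$ for every problem satisfying (A1)–(A3) and every $u^0$.

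The relaxation condition says that, for $A=0$, a constant difference $u^k-\tilde u^k=v$ asymptotically moves the iterate by $-\gamma v$ per step. Without memory it reads $M=\gamma I$ at $A=0$. Unequal positive primal and dual factors can be made equal by rescaling $s$.

PCM and the relaxed Chambolle–Pock method for (2.1) are memoryless linear corrections. Algorithm 1 also has the form (5.1), because

$$A[x^k-h^k-(\omega+\theta\gamma)\delta^k]-b=s(\lambda^k-\tilde\lambda^k)+A[(1-\omega-\theta\gamma)\delta^k-h^k].$$

At $A=0$ it has $E=0$, $M=\operatorname{diag}((\gamma+\omega-1)I,\gamma I)$ and $CD=\operatorname{diag}((1-\omega)I,0)$. Its relaxation factor is therefore $\gamma$.

In Lemmas 6–9 we fix an $L$-convergent linear correction with relaxation factor $\gamma>0$ and cost at most $d$. We put $\sigma=\gamma/\sqrt{rs}$. For a scalar $A=\kappa$, define the $2\times2$ matrix

$$W(\zeta,\kappa)=M+C(\zeta I-E)^{-1}D.$$

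It is analytic near $(1,0)$, and $W(1,0)=\gamma I$.

We use the following standard fact. If $x^k\to0$ and $\sum_{k\ge0}x^k\zeta^{-k-1}$ is a rational function, then all its poles lie in $|\zeta|<1$.

**Lemma 6.** *We have $\gamma<2$.*

*Proof.* Identify $\Re^2$ with $\mathbb C$. Take $A=0$, $b=0$ and $T(x)=\xi x$, where $\xi\ne0$ and $\operatorname{Re}\xi\ge0$. Then $T$ is maximal monotone, every solution has $x^*=0$, and $x^k-\tilde x^k=\frac\xi{r+\xi}x^k$.

The primal and dual parts of (5.1) decouple. Let $W_1(\zeta)$ be the upper left entry of $W(\zeta,0)$. This rational function is analytic on $|\zeta|\ge1$ and at infinity, and $W_1(1)=\gamma$. For $x^0=1$, the recursion (5.1) gives

$$\sum_{k\ge0}x^k\zeta^{-k-1}=\Big(\zeta-1+\frac{\xi}{r+\xi}W_1(\zeta)\Big)^{-1}.$$

This function has no pole on the unit circle. With $Y(\zeta)=1+W_1(\zeta)/(\zeta-1)$, it follows that $Y(\zeta)\ne-r/\xi$ for $|\zeta|=1$, $\zeta\ne1$.

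As $\xi$ varies, $-r/\xi$ takes every nonzero value with nonpositive real part. Hence $\operatorname{Re}Y>0$ on the unit circle, apart from $\zeta=1$ and the finitely many zeros of $Y$.

The function $Y(\zeta)-\frac\gamma2\cdot\frac{\zeta+1}{\zeta-1}$ has a removable singularity at $1$, so it is analytic on $|\zeta|\ge1$ and at infinity. Its real part on the circle is $\operatorname{Re}Y$, and its value at infinity is $1-\gamma/2$. The mean value property gives $1-\gamma/2>0$. □

To take the cost into account, we use the test problems

$$n=m=1,\qquad T=0,\qquad A=\kappa\in[-L,L],\qquad b=0.\tag{5.2}$$

For $\kappa\ne0$ the only solution is $0$. Let $\Delta(\zeta,\kappa)$ be the characteristic polynomial of the linear map $(u^k,h^k)\mapsto(u^{k+1},h^{k+1})$ on this problem.

**Lemma 7.** *There is a real polynomial $\chi(\zeta,\kappa)$, monic in $\zeta$ and dividing $\Delta$, with the following properties.*

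*(a) Its degree in $\kappa$ is at most $2d$.*

*(b) For all but finitely many $\kappa\in[-L,L]$, all roots of $\chi(\cdot,\kappa)$ lie in $|\zeta|<1$.*

*(c) For small complex $\kappa$, it has two roots $\zeta_\pm(\kappa)=1\pm i\sigma\kappa+O(\kappa^2)$ that are analytic in $\kappa$.*

*Proof.* On (5.2) the resolvent is the identity. Let $z$ collect the numbers stored by the program, and let $o$ collect, in order, the results of the at most $2d$ multiplications by $\kappa$ in one pass. Then

$$o=\kappa(K_1z+K_2o),\qquad z^+=K_3z+K_4o,$$

where the $K_i$ are constant matrices and $K_2$ is strictly lower triangular. Since $\det(I-\kappa K_2)=1$, the characteristic polynomial of the map $z\mapsto z^+$ is

$$\Delta_1(\zeta,\kappa)=\det\begin{pmatrix}\zeta I-K_3&-K_4\\-\kappa K_1&I-\kappa K_2\end{pmatrix}.$$

The variable $\kappa$ occurs affinely and in at most $2d$ rows. Thus $\deg_\kappa\Delta_1\le2d$.

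Start from $u^0=(1,0)$. Each $x^k$ is a polynomial in $\kappa$. Put $X=\sum_{k\ge0}x^k(\kappa)\zeta^{-k-1}$. By the Cayley–Hamilton theorem, both $\Delta X$ and $\Delta_1X$ are polynomials in $(\zeta,\kappa)$. Write $X=\nu/\chi$ with coprime real polynomials $\nu$ and $\chi$. Then $\chi$ divides both $\Delta$ and $\Delta_1$. It can therefore be taken monic in $\zeta$, and (a) holds.

The resultant of $\nu$ and $\chi$ with respect to $\zeta$ is a nonzero polynomial in $\kappa$. Outside a finite set of $\kappa$, every root of $\chi(\cdot,\kappa)$ is therefore a pole of $X(\cdot,\kappa)$. Since $x^k\to0$ for $0<|\kappa|\le L$, (b) follows.

For (c), note that the prediction gives

$$u^k-\tilde u^k=\kappa J(\kappa)u^k,\qquad J(\kappa)=\begin{pmatrix}0&-1/r\\1/s&\kappa/(rs)\end{pmatrix}.$$

Taking a Schur complement near $(\zeta,\kappa)=(1,0)$, we obtain

$$\Delta=\det(\zeta I-E)\,\det\big((\zeta-1)I+\kappa W(\zeta,\kappa)J(\kappa)\big).$$

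The first factor is nonzero at $(1,0)$. Hence, for small $\kappa$, exactly two roots of $\Delta(\cdot,\kappa)$ lie near $1$. To find them, substitute $\zeta=1+\kappa v$ and solve

$$\det\big(vI+W(1+\kappa v,\kappa)J(\kappa)\big)=0.$$

At $\kappa=0$ this equation is $v^2+\sigma^2=0$, whose roots are simple. The implicit function theorem gives the analytic branches $\zeta_\pm$. For small real $\kappa\ne0$, they are nonreal and conjugate to each other.

At $\kappa=0$ we have $x^k\equiv1$, so $\chi(\zeta,0)=(\zeta-1)\nu(\zeta,0)$. Thus $\chi(\cdot,\kappa)$ has a root near $1$ for small real $\kappa$, and this root must be $\zeta_+$ or $\zeta_-$. Since $\chi$ is real, both are roots. The identity theorem extends this to small complex $\kappa$. □

The degree bound limits how fast the roots $\zeta_\pm$ can leave the point $1$.

**Lemma 8.** *We have $rs>\gamma^2L^2/(4d^2)$.*

*Proof.* Let $\pi_k(\kappa)$ be the sum of the $k$th powers of the roots of $\chi(\cdot,\kappa)$. It is the trace of the $k$th power of the companion matrix. By Lemma 7(a), it is a polynomial of degree at most $2dk$. By Lemma 7(b) and continuity, $|\pi_k|\le\deg_\zeta\chi$ on $[-L,L]$. Lemma 1(b) then gives

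$$|\pi_k(L\sin\vartheta)|\le(\deg_\zeta\chi)\,e^{2dk|\operatorname{Im}\vartheta|}\qquad\forall\vartheta\in\mathbb C.$$

The function $\sum_{k\ge0}\pi_k\zeta^{-k-1}=\partial_\zeta\chi/\chi$ has a pole at every root of $\chi$. The largest modulus of a root therefore equals $\limsup_k|\pi_k|^{1/k}$. In particular, for small complex $\vartheta$,

$$|\zeta_+(L\sin\vartheta)|\le e^{2d|\operatorname{Im}\vartheta|}.\tag{5.3}$$

Near $0$, consider the analytic function

$$\psi(\vartheta)=\log\zeta_+(L\sin\vartheta)-2id\vartheta=i(\sigma L-2d)\vartheta+O(\vartheta^2).$$

By (5.3), $\operatorname{Re}\psi\le0$ whenever $\operatorname{Im}\vartheta\le0$. Taking $\vartheta=-it$ with $t\downarrow0$ shows that $\sigma L\le2d$.

Suppose that equality holds. If $\psi\not\equiv0$, then $\psi(\vartheta)=a_\ell\vartheta^\ell+O(\vartheta^{\ell+1})$ with $a_\ell\ne0$ and $\ell\ge2$. The leading term is positive along some ray in the closed lower half-plane, which contradicts $\operatorname{Re}\psi\le0$. If $\psi\equiv0$, then $|\zeta_+(\kappa)|=1$ on a real interval, which contradicts Lemma 7(b). Hence $\sigma L<2d$, which is the assertion. □

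For a memoryless correction, rotations force a stronger condition.

**Lemma 9.** *If the correction is memoryless, then $rs>\gamma L^2/(2d^2)$.*

*Proof.* Now $\Delta$ is quadratic in $\zeta$, so $\chi=\Delta$ by Lemma 7(c). With $z=\zeta-1$, write

$$\Delta=z^2+\beta_1(\kappa)z+\beta_0(\kappa).$$

Replacing $\kappa$ by $-\kappa$ conjugates the iteration matrix by $\operatorname{diag}(1,-1)$, so $\beta_0$ and $\beta_1$ are even. By Lemma 7, they have degree at most $2d$, both vanish at $0$, and $\beta_0=\sigma^2\kappa^2+O(\kappa^4)$. Thus

$$\varphi(\kappa^2):=\beta_1(\kappa)-\tfrac12\beta_0(\kappa)$$

defines a polynomial $\varphi$ of degree at most $d$ with $\varphi(0)=0$.

For $0<\kappa\le L$, the iterates on (5.2) tend to zero from every starting point. Both roots of $\Delta$ then lie in the open unit disc, so $\Delta(-1,\kappa)=4-2\varphi(\kappa^2)$ lies in $(0,4)$. Hence $0\le\varphi<2$ on $[0,L^2]$, and Lemma 1(a) gives

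$$\varphi'(0)<2d^2/L^2.\tag{5.4}$$

To bound $\varphi'(0)$ from below, take $n=m=2$ and identify both spaces with $\mathbb C$. Let $A=\kappa I$ with $0<\kappa\le L$, let $b=0$, and let $T(x)=\xi x$ with $\xi$ purely imaginary. The only solution is $0$. The resolvent is multiplication by $j=r/(r+\xi)$. This number satisfies $\operatorname{Re}j=|j|^2$ and can be made arbitrarily small. We have

$$u-\tilde u=\begin{pmatrix}x\\0\end{pmatrix}+j\Big(x+\frac\kappa r\lambda\Big)\begin{pmatrix}-1\\\kappa/s\end{pmatrix}.$$

The complex $2\times2$ iteration matrix depends on $j$ through a rank-one term, so its characteristic polynomial is affine in $j$. At $j=1$ this polynomial is $\Delta$. At $j=0$ it is $z^2+\alpha z$, where $\alpha=M_{11}(\kappa)\to\gamma$ as $\kappa\to0$. In general it therefore equals

$$z^2+\big(\alpha+j(\beta_1-\alpha)\big)z+j\beta_0.$$

Fix $\kappa$ so small that $\alpha>0$ and $\rho:=\beta_0/\alpha>0$. As $j\to0$, one root has the expansion

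$$z=-\rho j+\frac\rho\alpha(\beta_1-\alpha-\rho)j^2+O(|j|^3).$$

Using $\operatorname{Re}j=|j|^2$ and $\operatorname{Re}(j^2)=-|j|^2+2|j|^4$, we find

$$|1+z|^2-1=-\frac{2\rho}\alpha\big(\varphi(\kappa^2)-\rho\big)|j|^2+O(|j|^3).$$

Convergence requires $|1+z|<1$, and so $\varphi(\kappa^2)\ge\beta_0/\alpha$. Dividing by $\kappa^2$ and letting $\kappa\to0$ gives $\varphi'(0)\ge\sigma^2/\gamma=\gamma/(rs)$. Together with (5.4), this proves the lemma. □

Combining the two directions gives the main result.

**Theorem 4.** *Let $r,s,\gamma,L>0$, and let $d\ge1$ be an integer. Consider the linear corrections of Definition 1 with relaxation factor $\gamma$ and cost at most $d$.*

*(a) An $L$-convergent one exists if and only if $\gamma<2$ and $rs>\dfrac{\gamma^2L^2}{4d^2}$.*

*(b) An $L$-convergent memoryless one exists if and only if $\gamma<2$ and $rs>\dfrac{\gamma L^2}{2d^2}$.*

*In both cases, Algorithm 1 with the parameters of Remark 1 is such a correction.*

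*Proof.* Sufficiency follows from Theorem 2, Remark 2 and the discussion after Definition 1. Necessity follows from Lemmas 6, 8 and 9. □

**Remark 5.** All test problems above are instances of (1.1) with $\mathcal X=\Re^n$ and linear $f$. Theorem 4 therefore remains true for the problem class of [12]. Lemma 8 uses only $f=0$, so it also applies to methods intended only for convex programs. Lemmas 6 and 9 use nonsymmetric $f$, and we do not claim them for convex programs.

### 5.2. Methods with variable coefficients

Definition 1 excludes line searches and other adaptive rules. Such rules cannot improve the constant in (1.3) if the ergodic bound (4.9) is to be kept.

A *span method*, started at $u^0=0$, builds its vectors from $b$ and earlier vectors by resolvents of $T$, products with $A$ and $A^T$, and linear combinations. The coefficients may depend arbitrarily on the data and on the iteration. By (4.2), Algorithm 1 is a span method that produces $\bar u_K$ with at most $d(K+1)$ products with $A$. The proof below uses a chain matrix of the kind familiar from complexity lower bounds; see, e.g., [22].

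**Theorem 5.** *Let $r,s,\gamma,L>0$ and $d\ge1$. Suppose that a span method produces $\bar u_K$ with at most $\ell_K$ products with $A$, where $\ell_K/K\to d$. Suppose also that (4.9) holds with $u^0=0$ and one constant $c_3$, for all $K$ and all problems of any dimension satisfying (A1)–(A3). Then $rs\ge\gamma^2L^2/(4d^2)$.*

*Proof.* Take $n=m=\ell_K+2$, $T=0$ and $b=e_1$. Define $(Ax)_i=\frac L2(x_i-x_{i-1})$ with $x_0:=0$, so that $\|A\|\le L$.

The resolvents are the identity. Multiplication by $A^T$ preserves $\operatorname{span}\{e_1,\dots,e_i\}$, and multiplication by $A$ enlarges it by at most one coordinate. The last coordinate of the primal part of $\bar u_K$ is therefore zero.

Let $\mathbf 1$ be the vector of ones, and choose

$$x=\frac2L\mathbf 1,\qquad\lambda=\tau\mathbf 1,\qquad\tau=\frac2L\sqrt{\frac rs}.$$

Then $Ax=b$, so $(x,0)\in\Omega^*$ and (A2) holds. Also $A^T\lambda=\frac{\tau L}2e_n$, which gives $\Gamma(\bar u_K;u,0)=\tau$. By (4.9),

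$$\tau\le\frac1{2\gamma K}\Big[\frac{\sqrt{8rn}}L+c_3\Big(\frac{\tau L}2+1\Big)\Big]^2.$$

Letting $K\to\infty$ yields $\tau\le4dr/(\gamma L^2)$, that is, $\gamma L\le2d\sqrt{rs}$. □

## 6. Conclusions

We have determined the exact step size region for stationary linear corrections of the prediction in [12], for every relaxation factor and every number of matrix-vector products per iteration. With $d$ pairs of products, the condition is $rs>\gamma^2L^2/(4d^2)$ when memory is allowed and $rs>\gamma L^2/(2d^2)$ when it is not. One algorithm attains both. At the cost of PCM, they replace the constant $1/4$ by $\gamma^2/16$ and $\gamma/8$.

These are worst-case results, and we report no numerical experiments. Parameters near the boundary need not give the fastest convergence on a given problem. The practical choice of $d$, $\theta$ and $\omega$ remains to be studied, as do the exact constants when the dual variable is also subject to a nonlinear resolvent.

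## References

1. F. Facchinei, J.-S. Pang, *Finite-dimensional variational inequalities and complementarity problems*, New York: Springer, 2003.
2. M. Hestenes, Multiplier and gradient methods, *J. Optim. Theory Appl.*, **4** (1969), 303–320.
3. A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vis.*, **40** (2011), 120–145.
4. B. He, F. Ma, X. Yuan, Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, *IMA J. Numer. Anal.*, **40** (2020), 1188–1216.
5. B. He, F. Ma, S. Xu, X. Yuan, A generalized primal-dual algorithm with improved convergence condition for saddle point problems, *SIAM J. Imaging Sci.*, **15** (2022), 1157–1183.
6. S. Banert, M. Upadhyaya, P. Giselsson, The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998, 2023.
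7. M. Upadhyaya, The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$, arXiv:2604.06423, 2026.
8. X. Chang, J. Yang, J. Bai, J. Cao, A primal-dual splitting algorithm with convex combination and larger step sizes for composite monotone inclusion problems, arXiv:2510.00437, 2025.
9. B. He, X. Yuan, Balanced augmented Lagrangian method for convex programming, arXiv:2108.08554, 2021.
10. P. Latafat, P. Patrinos, Asymmetric forward–backward–adjoint splitting for solving monotone inclusions involving three operators, *Comput. Optim. Appl.*, **68** (2017), 57–93.
11. F. Ma, Y. Bi, B. Gao, A prediction-correction-based primal-dual hybrid gradient method for linearly constrained convex minimization, *Numer. Algor.*, **82** (2019), 641–662.
12. F. Ma, B. Li, Z. Wang, Y. Li, L. Pan, A prediction-correction based proximal method for monotone variational inequalities with linear constraints, *AIMS Mathematics*, **8** (2023), 18295–18313.
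13. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, *Proceedings of the 34th International Conference on Machine Learning*, 2017, 3027–3036.
14. A. Salim, L. Condat, D. Kovalev, P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints, arXiv:2102.11079, 2021.
15. R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.*, **1** (1976), 97–116.
16. B. He, A uniform framework of contraction methods for convex optimization and monotone variational inequality, *Scientia Sinica Mathematica*, **48** (2018), 255.
17. R. Courant, K. Friedrichs, H. Lewy, Über die partiellen Differenzengleichungen der mathematischen Physik, *Math. Ann.*, **100** (1928), 32–74.
18. R. Jeltsch, O. Nevanlinna, Stability of explicit time discretizations for solving initial value problems, *Numer. Math.*, **37** (1981), 61–91.
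19. H. Bauschke, P. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Cham: Springer, 2017.
20. P. Borwein, T. Erdélyi, *Polynomials and polynomial inequalities*, New York: Springer, 1995.
21. B. He, X. Yuan, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, *Numer. Math.*, **130** (2015), 567–577.
22. Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.*, **185** (2021), 1–35.
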